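\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\rr}{\mathbb R}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\hh}{\mathbb H}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Elementary Proofs of Adaptive Uncertainty Quantification for Quantum Tomography Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Carpentier, Eisert, Gross and Nickl that a quantum state of unknown rank can be recovered and certified from a nearly minimal number of random Pauli measurements. The procedure stops after the $r$-th batch of data if some state of rank at most $r$ is close to a sample mean in operator norm. Its analysis uses neither the restricted isometry property nor an external matrix concentration theorem, and the stopping time carries a single logarithmic factor. We also give a short proof of their theorem on nuclear norm confidence sets, in a non-asymptotic form.
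\end{abstract}

\section{Introduction}

Suppose that a $d\times d$ density matrix $\theta$ is observed through the trace regression model
\begin{equation}\label{model}
Y_i=\tr(X^i\theta)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with random Pauli observables $X^i$ and independent noise. If $\theta$ has rank $k$, about $kd/\epsilon^2$ measurements, up to logarithms, determine it to Frobenius accuracy $\epsilon$ \cite{CP11,L11}. An experimenter who does not know $k$ has to decide from the data when to stop.

Carpentier, Eisert, Gross and Nickl \cite[Theorem 1]{CEGN} proved that this can be done at the same cost. Their argument rests on the restricted isometry property (RIP) of Pauli measurements, which Liu \cite{L11} obtained by chaining and entropy duality, and on the recovery theory of \cite{CP11}. They then split the sample and estimate the risk, in one way for $n<d^2$ and in another for $n\ge d^2$. Their other principal result \cite[Theorem 4]{CEGN} is an adaptive confidence set in nuclear norm. Its proof debiases a pilot estimator and estimates the spectrum of $\theta$ by empirical process methods.

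In this paper we prove both theorems from first principles. The common ingredient is a known two-line fact: two states at distance $t$ in operator norm are at distance at most $2rt$ in nuclear norm if \emph{either} has rank at most $r$. So a low rank state that fits the data certifies its own accuracy. Such a state must eventually be available, because the true one fits. Apart from this, the first theorem needs one expansion of a trace exponential, and the second needs a polarisation identity and a union bound over a net. The closest earlier results are those of Xia and Koltchinskii \cite{XK16} and of Gu\c{t}\u{a}, Kahn, Kueng and Tropp \cite{GKKT}. They are discussed, with the origin of each ingredient, in Subsection \ref{concl}.

\section{The framework}

\subsection{Notation}

Throughout, $d\ge2$ and $0<\delta<1$. Let $\hh_d$ be the real vector space of Hermitian $d\times d$ matrices, with inner product $\langle A,B\rangle_F=\tr(AB)$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{S_1}$, and $|\cdot|_{S_1}$ is the nuclear norm diameter of a set. We put
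\[
R(k)=\{A\in\hh_d:\rank A\le k\},\qquad \Theta_+=\{\rho\in\hh_d:\rho\succeq0,\ \tr\rho=1\},
\]
and $R^+(k)=R(k)\cap\Theta_+$. Elements of $\Theta_+$ are called states. Eigenvalues are listed in decreasing order. By Weyl's inequality, corresponding eigenvalues of $A,B\in\hh_d$ differ by at most $\|A-B\|_{op}$.

\subsection{Sensing matrices and errors}

The two conditions below are Conditions 1b) and 2 of \cite{CEGN}.

\begin{condition}\label{design}
The $X^i$ are independent and uniform on $\{dE_1,\dots,dE_{d^2}\}$, where $(E_j)$ is an orthonormal basis of $\hh_d$ with $\|E_j\|_{op}\le K/\sqrt d$ for all $j$.
\end{condition}

Necessarily $K\ge1$, and the Pauli basis has $K=1$.

\begin{condition}\label{noise}
The errors are independent of each other and of the design, with law $N(0,\sigma^2)$. An upper bound $v\ge\sigma^2$ is known.
\end{condition}

For an arbitrary design with real-valued measurements, define $\X:\hh_d\to\rr^n$ by $\X A=(\tr(X^iA))_{i\le n}$, and let $\X^*:\rr^n\to\hh_d$ be its adjoint. The RIP holds at rank $j$ with constant $\tau$ if
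\begin{equation}\label{RIP}
\Big|\frac1n\|\X A\|^2-\|A\|_F^2\Big|\le\tau\|A\|_F^2\qquad\text{for all }A\in R(j).
\end{equation}
This property is relevant only to the results of Subsection \ref{nuclear}, where it is a hypothesis, as it is in \cite[Theorem 4]{CEGN}.

\section{Main results}

\subsection{A sequential sampling protocol}

We recall Definition 1 of \cite{CEGN}, for states.

\begin{definition}\label{alg}
A rule that stops after $\hat n$ measurements and outputs $\hat\theta$ is an $(\epsilon,\delta)$-adaptive sampling procedure if, for all $1\le k\le d$ and $\theta\in R^+(k)$,
\[
\pp_\theta\Big(\|\hat\theta-\theta\|_F\le\epsilon\ \text{ and }\ \hat n\le C(\delta)\frac{kd(\log d)^\gamma}{\epsilon^2}\Big)>1-\delta,
\]
with constants $C(\delta),\gamma$ that do not depend on $k,d,\epsilon$.
\end{definition}

Any two states are within $\sqrt2$ of each other in Frobenius norm, so for $\epsilon>\sqrt2$ we output an arbitrary state without measuring. For $\epsilon\le\sqrt2$, set
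\[
L_n=\frac1n\sum_{i=1}^nY_iX^i,\qquad \kappa=8K^2(2+\sqrt v)^2,\qquad
m=\Big\lfloor\frac{8\kappa d\log(2d^2/\delta)}{\epsilon^2}\Big\rfloor+1 .
\]

\medskip
\noindent\textbf{Protocol.} Take measurements in batches of size $m$. After batch $r=1,\dots,d$, stop if there is a state
\begin{equation}\label{stop}
\hat\theta\in R^+(r)\quad\text{with}\quad\|\hat\theta-L_{rm}\|_{op}\le t_r:=\frac{\epsilon}{\sqrt{8r}},
\end{equation}
and output it. If all $d$ tests fail, stop and output an arbitrary state.

\begin{theorem}\label{adsamp}
Assume Conditions \ref{design} and \ref{noise}, and let $\epsilon>0$. For all $1\le k\le d$ and $\theta\in R^+(k)$, with $\pp_\theta$-probability greater than $1-\delta$,
\[
\|\hat\theta-\theta\|_F\le\epsilon\qquad\text{and}\qquad\hat n\le9\kappa\,\frac{kd\log(2d^2/\delta)}{\epsilon^2}.
\]
Thus the protocol is an $(\epsilon,\delta)$-adaptive sampling procedure, with $\gamma=1$ and $C(\delta)=9\kappa(3+\log_2(1/\delta))$.
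\end{theorem}

This is \cite[Theorem 1]{CEGN}, with explicit constants and with $\gamma=1$ in place of an exponent inherited from the RIP. Each test costs one diagonalisation, see Remark \ref{test}.

\subsection{Confidence sets in trace norm}\label{nuclear}

Now let the design be arbitrary. Everything in this subsection also holds when $\hh_d$ denotes the real symmetric matrices. As in \cite[Theorem 4]{CEGN}, $\sigma>0$ is a fixed known constant. Our confidence set consists of the states whose residuals look like noise:
\begin{equation}\label{Cn}
C_n=\Big\{\rho\in\Theta_+:\frac1n\|\X^*(Y-\X\rho)\|_{op}\le\eta\Big\},\qquad
\eta=4\sigma\sqrt{\frac{5d+\log(6/\delta)}n}.
\end{equation}

\begin{theorem}\label{main}
Assume Condition \ref{noise} and let $1\le k\le d$. Suppose that, with probability greater than $1-2\delta/3$, the RIP holds at rank $2$ with constant $\tau\le1/(4k)$. Then $\pp_\theta(\theta\in C_n)>1-\delta$ for every $\theta\in\Theta_+$. If $\theta\in R^+(k_0)$ with $k_0\le k$, then with $\pp_\theta$-probability greater than $1-\delta$,
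\begin{equation}\label{concl2}
\theta\in C_n,\qquad\sup_{\rho\in C_n}\|\rho-\theta\|_{op}\le4\eta,\qquad|C_n|_{S_1}\le16k_0\eta .
\end{equation}
\end{theorem}

In \cite[Theorem 4]{CEGN} the RIP constants $\tau_n(j)$ and the maximal rank $k$ satisfy
\begin{equation}\label{regime}
\tau_n(j)=c\sqrt{\frac{jd\,\overline{\log}\,d}n},\qquad k\sqrt{\frac{d\,\overline{\log}\,d}n}=o(1)
\end{equation}
as $\min(n,d)\to\infty$, where $\overline{\log}$ is a fixed power of the logarithm. Hence $k\tau_n(2)\to0$ and Theorem \ref{main} applies (see also Remark \ref{rankk}). It gives the coverage and the diameter $O(\sigma k_0\sqrt{d/n})$ asserted there, with no logarithmic loss and no pilot estimator.

The statement in \cite{CEGN} is phrased for a ball of a particular form, and for completeness we recover that form too. Put $r_n(j)=2\sigma\sqrt{Djd/n}$ for a constant $D$. The additional hypothesis made there is that a pilot estimator $\tilde\theta$ satisfies, for a constant $D'$ and all $j\ge1$ and $S\in R(j)$,
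\begin{equation}\label{oracle}
\|\tilde\theta-\theta\|_F\le\tfrac12r_n(\rank\theta),\qquad
\|\tilde\theta-\theta\|_F\le D'\big(\|\theta-S\|_F+r_n(j)\big).
\end{equation}
Given eigenvalue estimates $\hat\lambda_i$, let $\hat k$ be the least $j\ge1$ such that $\tilde\theta$ is within Frobenius distance $r_n(j)$ of a matrix of rank $j$ and
\begin{equation}\label{khat}
1-\sum_{i\le j}\hat\lambda_i\le2j\sqrt{d/n}.
\end{equation}
Let $\hat\vartheta$ be a point of $R^+(2\hat k)$ nearest to $\tilde\theta$ in Frobenius norm, and set
\[
B_n=\big\{\rho\in\Theta_+:\|\rho-\hat\vartheta\|_{S_1}\le C\sqrt{\hat k}\,r_n(\hat k)\big\}.
\]
In \cite{CEGN}, constructing the $\hat\lambda_i$ is part of the proof. We take the eigenvalues of an element of $C_n$ of least rank. If $C_n$ is empty or $\hat k$ does not exist, we put $B_n=\Theta_+$.

\begin{theorem}\label{ball}
In the setting of Theorem \ref{main}, suppose that for each $\theta\in R^+(k)$ the RIP assumed there and (\ref{oracle}) hold jointly with probability greater than $1-2\delta/3$. There is a constant $C$, depending only on $\delta$ and the fixed constants $\sigma,D,D'$, such that for all $k_0\le k$ and $\theta\in R^+(k_0)$,
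\[
\pp_\theta\Big(\theta\in B_n\ \text{ and }\ |B_n|_{S_1}\le2C\sqrt{k_0}\,r_n(k_0)\Big)>1-\delta .
\]
\end{theorem}

\subsection{Conclusions}\label{concl}

We know of no proof of the sequential theorem other than the one in \cite{CEGN}. The shortest route that we can assemble from later work goes through projected least squares. Xia and Koltchinskii \cite{XK16}, building on \cite{KLT11}, project $L_n$ onto $\Theta_+$ and bound the error at a fixed sample size. Gu\c{t}\u{a}, Kahn, Kueng and Tropp \cite{GKKT} treat complete measurement schemes and obtain a confidence radius proportional to the rank of the estimate. The idea that a low rank estimate certifies itself is therefore already in their work. Both analyses have three parts: a matrix Bernstein inequality, a study of the Frobenius projection in operator norm, and a comparison of norms. The proof below keeps only the last. The rule (\ref{stop}) involves no projection, and its stopping time is bounded by using $\theta$ itself as a witness. The matrix Bernstein inequality, whose usual proofs need the Golden--Thompson inequality or Lieb's concavity theorem, is replaced by a direct expansion.

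Neither of our two lemmas is new as a statement. Lemma \ref{rank} appears with another constant in \cite{XK16} and is described as folklore in \cite{GKKT}. The eigenvalue count that proves it is used there and in \cite{Z26}. Up to constants, Lemma \ref{conc} is a special case of \cite[Theorem 6.2]{T12}. Comparing a trace of matrix products with the corresponding product of norms is a classical device, used by Tomczak-Jaegermann \cite{TJ74} for Schatten classes. It is too crude for general random matrices, for which see the elementary treatment in \cite{T16}. It suffices here because $\ee\|Y_1X^1\|_{op}^2$ is already of order $d$. Confidence sequences for tomography are constructed in \cite{CBS26}, without a bound on a stopping time.

The set (\ref{Cn}) is the feasible region of the matrix Dantzig selector \cite{CP11}, restricted to states. Xia \cite{X17} uses it for estimation under Pauli design, and the principle that positivity can take the place of regularisation is developed in \cite{KKD15,KKRT16}. Since all states have the same nuclear norm, a bound on the diameter of $C_n$ could also be extracted from the analysis in \cite{CP11}. In the regime (\ref{regime}), the single inequality (\ref{absorb}) makes that analysis unnecessary. This step is a matrix version of Lounici's sup-norm argument under mutual coherence \cite{Lou08}. Carpentier and Kim \cite{CK15} reach the same operator norm rate by iterative hard thresholding. The net argument is the standard one, as in \cite{CP11}.

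Our proofs rely on $\theta$ being a state, which Theorems 1 and 4 of \cite{CEGN} assume. We do not reprove the results of that paper on unbiased risk estimation (its Theorems 2 and 3), or its remark on isotropic designs without this constraint.

\section{Proofs}

\subsection{Proof of Theorem \ref{adsamp}}

We may assume $\epsilon\le\sqrt2$, so that $t_r\le1$. Since $rm\,t_r^2=m\epsilon^2/8$, Lemma \ref{conc} below shows that the event
\[
\|L_{rm}-\theta\|_{op}\le t_r\qquad\text{for all }r=1,\dots,d
\]
fails with probability at most $2d^2\exp(-m\epsilon^2/(8\kappa d))<\delta$. On this event $\theta$ itself satisfies (\ref{stop}) for $r=k$. So the protocol stops with a successful test at some $r\le k$, and $\hat n\le km\le9\kappa kd\log(2d^2/\delta)/\epsilon^2$. The output has rank at most $r$ and $\|\hat\theta-\theta\|_{op}\le2t_r$. Lemma \ref{rank} gives $\|\hat\theta-\theta\|_F\le2t_r\sqrt{2r}=\epsilon$, which proves the theorem.

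\begin{lemma}\label{rank}
If $\rho,\theta\in\Theta_+$ and one of them has rank at most $r$, then
\[
\|\rho-\theta\|_{S_1}\le2r\|\rho-\theta\|_{op},\qquad\|\rho-\theta\|_F\le\sqrt{2r}\,\|\rho-\theta\|_{op}.
\]
\end{lemma}

\begin{proof}
Say $\rank\theta\le r$. The quadratic form of $\rho-\theta$ is non-negative on $\ker\theta$, so $\rho-\theta$ has at most $r$ negative eigenvalues. As its trace is zero, these carry half of its nuclear norm. The second bound follows from $\|A\|_F^2\le\|A\|_{S_1}\|A\|_{op}$.
\end{proof}

\begin{lemma}\label{conc}
Under Conditions \ref{design} and \ref{noise}, for $\theta\in\Theta_+$, $n\ge1$ and $0<t\le1$,
\[
\pp_\theta(\|L_n-\theta\|_{op}>t)\le2d\exp\Big(-\frac{nt^2}{\kappa d}\Big).
\]
\end{lemma}

\begin{proof}
Put $Z_i=Y_iX^i-\theta$, $W=\|Z_1\|_{op}$, $\mu=\tr(X^1\theta)$, $a=2+\sqrt v$ and $b=K\sqrt d\ge1$. Expanding $\theta$ in the basis $(E_j)$ gives $\ee Z_i=0$ and $\ee\mu^2=\|\theta\|_F^2\le1$. Also $|\mu|\le\|X^1\|_{op}\le b$. For integers $q\ge2$ we thus have $\ee|\mu|^q\le b^{q-2}$, while $\ee|\varepsilon_1|^q\le q!\,v^{q/2}$. Since $W\le b(|\mu|+|\varepsilon_1|+1)$, Minkowski's inequality yields
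\begin{equation}\label{moment}
\ee W^q\le q!\,a^qb^{2q-2},\qquad q\ge2.
\end{equation}

Expand $\tr(\sum_iZ_i)^p$ into terms $\tr(Z_{i_1}\cdots Z_{i_p})$, and let $q_i$ be the number of occurrences of $Z_i$ in a given term. If some $q_i$ equals $1$, the term has mean zero, by independence. In any case its modulus is at most $d\prod_i\|Z_i\|_{op}^{q_i}$. There are $p!/\prod_iq_i!$ terms with given multiplicities. Multiplying by $s^p/p!$ and summing over $p$, we obtain for $0<s\le1/(2ab^2)$
\[
\ee\tr e^{s\sum_iZ_i}\le d\Big(1+\sum_{q\ge2}\frac{s^q\,\ee W^q}{q!}\Big)^n\le d\,(1+2s^2a^2b^2)^n\le d\,e^{2ns^2a^2b^2}.
\]
The middle step sums the geometric series supplied by (\ref{moment}). That bound also gives $\ee e^{sW}<\infty$, which justifies taking expectations term by term.

If the largest eigenvalue of $\sum_iZ_i=n(L_n-\theta)$ exceeds $nt$, then $\tr e^{s\sum_iZ_i}>e^{snt}$. By Markov's inequality with $s=t/(4a^2b^2)$, this has probability at most $d\exp(-nt^2/(8a^2b^2))$. The same argument applies to the $-Z_i$, and $8a^2b^2=\kappa d$.
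\end{proof}

\begin{remark}[Carrying out the test]\label{test}\normalfont
Let $\ell_1\ge\dots\ge\ell_d$ be the eigenvalues of $L_{rm}$. A state as in (\ref{stop}) exists if and only if
\[
\ell_d\ge-t_r,\qquad\ell_j\le t_r\ \text{ for }j>r,\qquad\sum_{j\le r}(\ell_j-t_r)_+\le1\le\sum_{j\le r}(\ell_j+t_r).
\]
Necessity follows from Weyl's inequality. For sufficiency, give the first $r$ eigenvectors of $L_{rm}$ weights in $[(\ell_j-t_r)_+,\ell_j+t_r]$ that sum to one.
\end{remark}

\begin{remark}[Bernoulli errors]\normalfont
In the exact Pauli model of \cite{CEGN}, $Y_i$ is $\sqrt d$ times an average of $T$ conditionally independent outcomes $\pm1$, and has conditional mean $\tr(X^i\theta)$. Then $|Y_i|\le b$ and $\ee Y_i^2\le1+v$ with $v=d/T$. As $W\le b(|Y_1|+1)$, the bound (\ref{moment}) remains true. Hence Theorem \ref{adsamp} holds with this $v$, for every $T\ge1$.
\end{remark}

\subsection{Proof of Theorem \ref{main}}

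Condition on a design for which the RIP holds.

\medskip
\noindent\textbf{STEP I: Coverage.} We have $\theta\in C_n$ exactly when $G=\X^*\varepsilon/n$ satisfies $\|G\|_{op}\le\eta$. For a unit vector $u$, the variable $u^*Gu=\langle\X(uu^*),\varepsilon\rangle/n$ is centred Gaussian, with variance at most $2\sigma^2/n$ by (\ref{RIP}). By comparison of volumes, the unit sphere has a $1/4$-net with at most $9^{2d}\le e^{5d}$ points. Since $|u^*Gu-w^*Gw|\le2\|u-w\|\|G\|_{op}$ for unit vectors $u,w$, the maximum of $|u^*Gu|$ over the net is at least $\|G\|_{op}/2$. Therefore
\[
\pp(\|G\|_{op}>\eta\mid\X)\le2\exp\Big(5d-\frac{n\eta^2}{16\sigma^2}\Big)=\frac\delta3 .
\]
So with probability greater than $1-\delta$ the RIP holds and $\theta\in C_n$. The rest of the argument is deterministic on this event.

\medskip
\noindent\textbf{STEP II: Diameter.} Let $N=\X^*\X/n-\mathrm{Id}$, a self-adjoint map on $\hh_d$. If $P,Q$ are rank one orthogonal projections, then $P\pm Q\in R(2)$. Polarisation and (\ref{RIP}) give
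\[
|\langle P,NQ\rangle_F|\le\frac\tau4\big(\|P+Q\|_F^2+\|P-Q\|_F^2\big)=\tau .
\]
Maximising over $P$ gives $\|NQ\|_{op}\le\tau$. By the spectral theorem, $\|NA\|_{op}\le\tau\|A\|_{S_1}$ for all $A\in\hh_d$.

Let $\theta\in R^+(k_0)$, $\rho\in C_n$ and $\Delta=\rho-\theta$. Both states lie in $C_n$, so $\|\X^*\X\Delta/n\|_{op}\le2\eta$. By Lemma \ref{rank},
\begin{equation}\label{absorb}
\|\Delta\|_{op}\le2\eta+\tau\|\Delta\|_{S_1}\le2\eta+2k_0\tau\|\Delta\|_{op}\le2\eta+\tfrac12\|\Delta\|_{op}.
\end{equation}
Hence $\|\Delta\|_{op}\le4\eta$ and $\|\Delta\|_{S_1}\le8k_0\eta$, which proves (\ref{concl2}).

\begin{remark}[The RIP at rank $k$ only]\label{rankk}\normalfont
Like the proof in \cite{CEGN}, we have used (\ref{regime}) at rank $2$. It is also enough to know the RIP at the single rank $k\ge2$, with $\tau\le1/(8\sqrt k)$, which again follows from (\ref{regime}). Step I is unchanged. In Step II, split $\Delta$ into spectral blocks $\Delta_1,\Delta_2,\dots$ of $k-1$ eigenvalues each (the last may be shorter), in order of decreasing modulus. Polarisation gives $\|N\Delta_i\|_{op}\le\tau\|\Delta_i\|_F$, and $\|\Delta_{i+1}\|_F\le\|\Delta_i\|_{S_1}/\sqrt{k-1}$. Thus
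\[
\|N\Delta\|_{op}\le\tau\Big(\sqrt{k-1}\,\|\Delta\|_{op}+\frac{\|\Delta\|_{S_1}}{\sqrt{k-1}}\Big)\le4\sqrt k\,\tau\|\Delta\|_{op}\le\tfrac12\|\Delta\|_{op},
\]
and we conclude as before.
\end{remark}

\subsection{Proof of Theorem \ref{ball}}

By the preceding proof, (\ref{concl2}) and (\ref{oracle}) hold together with probability greater than $1-\delta$. We work on this event. Since $\theta\in C_n$, the $\hat\lambda_i$ are the eigenvalues of a state of rank at most $\rank\theta$. So $j=\rank\theta$ meets both requirements in the definition of $\hat k$. This gives $\hat k\le k_0$ and the bound on the diameter.

For coverage, write $j=\hat k$ and $\beta=2\sqrt{d/n}+4\eta$, and let $\lambda_i$ be the eigenvalues of $\theta$. By (\ref{concl2}) and Weyl's inequality, $|\hat\lambda_i-\lambda_i|\le4\eta$. Then (\ref{khat}) gives $\sum_{i>j}\lambda_i\le j\beta$, and by monotonicity $\lambda_i\le\beta$ for $i>2j$. Form $S\in R^+(2j)$ from $\theta$ by setting the eigenvalues of index greater than $2j$ to zero and sharing their sum equally among the first $j$. Then $\|S-\theta\|_{op}\le\beta$, so by Lemma \ref{rank}
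\[
\|S-\theta\|_{S_1}\le4j\beta,\qquad\|S-\theta\|_F\le2\sqrt j\,\beta .
\]
The matrix $\hat\vartheta-S$ has rank at most $4j$, and $\|\hat\vartheta-S\|_F\le2\|\tilde\theta-S\|_F$ by the choice of $\hat\vartheta$. Applying (\ref{oracle}) with this $S$, we find
\[
\|\hat\vartheta-\theta\|_{S_1}\le4\sqrt j\,\|\tilde\theta-S\|_F+4j\beta\le(8D'+12)j\beta+4D'\sqrt j\,r_n(2j).
\]
Both terms on the right are at most a constant, depending only on $\delta,\sigma,D,D'$, times $\sqrt j\,r_n(j)=2\sigma j\sqrt{Dd/n}$. Hence $\theta\in B_n$ once $C$ is large enough.

\end{document}
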